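# Online Conformal State Probing: An Elementary Proof of the Missed Query Error Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a remote system learns of its mistakes only when it probes the state. Online conformal state probing (OCSP), due to Talli, Popovski and Simeone, nevertheless keeps the missed query error (MQE) near a target level with high probability. The existing proof uses Freedman's martingale inequality and a union bound over the number of outages. We give a self-contained proof that needs neither: it counts three kinds of outages and applies Markov's inequality once. It establishes the authors' revised guarantee in full, with smaller error terms. We also show that the guarantee as originally stated is false in general, and we recover it, with the same constants, when the number of outages is deterministic and the exploration probability is at most $2/3$.

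## 1. Introduction

Autonomous agents often have to decide whether to pay for information before acting. The reliability of this decision is hard to certify, because the errors that matter occur at the steps that the agent does not observe. Recent work addresses the problem by combining the threshold update of online conformal prediction [2] with random exploration, for verification of reasoning [3], for decision support [4], and, in OCSP, for state probing [1].

The analysis in [4] uses two martingale concentration bounds. The simplest analysis we know of is that of [1], which splits the MQE into a telescoping sum and one martingale. It bounds the conditional variance of the martingale and invokes Freedman's inequality [5]. The revised version of [1] adds a union bound over the random number of outages, and changes the statement accordingly.

In this work, after recalling the model and both statements (Sec. 2), we prove the guarantee from first principles (Sec. 3). The key observation is that every outage not flagged by the threshold is settled by a toss of the same biased coin. The likelihood ratio for the bias of this coin is an explicit polynomial with mean one, and an excess of missed queries makes it large. Averaging over the bias, an idea we take from Robbins [6], accounts for the random number of outages. Finally, two examples show that the original statement cannot be proved without restrictions (Sec. 4).

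## 2. System Model

We use the model of [1], with finite sets of states and actions. The state $s_t$ is an arbitrary function of past states and actions, which includes any fixed state sequence. The agent observes $s_t$ only if its probing decision $P_t\in\{0,1\}$ equals one. Its belief $b_t$ is a distribution over states, computed by an arbitrary function $f_t$ from the times and outcomes of earlier probes.

A bounded utility $U_t$ defines the regret $R_t(s,a)=\max_{a'}U_t(s,a')-U_t(s,a)$. The candidate action $\hat a_t$ minimizes the mean regret under $b_t$. The agent plays $\hat a_t$ if $P_t=0$, and an optimal action for $s_t$ otherwise, with ties broken by a fixed rule. For a tolerance $R_{\max}$, the *outage* indicator and its estimate are

$$
O_t=\mathbb 1[R_t(s_t,\hat a_t)>R_{\max}],\qquad
\hat O_t=\sum_s b_t(s)\,\mathbb 1[R_t(s,\hat a_t)>R_{\max}].
$$

Fix a horizon $T$, and write $N=N_T=\sum_{t=1}^T O_t$. The MQE is

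$$
\mathrm{MQE}_T=\frac1N\sum_{t=1}^T O_t(1-P_t),
$$

and is set to zero when $N=0$.

## 3. Analysis of Online Conformal State Probing

**OCSP.** The parameters are a target $\alpha\in[0,1)$, an exploration probability $\rho\in(0,1-\alpha]$, a step size $\eta>0$, and an initial threshold $\mu_1\in[0,1]$. Given the past, OCSP draws $P_t\sim\mathrm{Bernoulli}(p_t)$ and updates the threshold, with

$$
p_t=\begin{cases}1,&\hat O_t\ge\mu_t,\\ \rho,&\hat O_t<\mu_t,\end{cases}
\qquad
\mu_{t+1}=\mu_t-\eta\,\frac{O_tP_t}{p_t}\,(1-p_t-\alpha).
\tag{1}
$$

We need only two properties of the model: *(i)* $\hat O_t\ge0$; and *(ii)* $O_t$ and $\hat O_t$, and hence $p_t$, are determined by $P_1,\dots,P_{t-1}$. An environment with its own independent randomness is covered by conditioning on that randomness.

**Missed Query Error Guarantees.** Let $r=(1-\rho)/\rho$. Proposition 1 of [1] asserts that $\mathrm{MQE}_T\le\alpha+\Delta(N,\delta)$ with probability at least $1-\delta$, where $\Delta(0,\delta)=0$. For $N\ge1$, the original and revised versions take, respectively,

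$$
\Delta_1(N,\delta)=\frac{1+2\eta/\rho}{\eta N}+\sqrt{\frac{2rL_1}{N}}+\frac{2rL_1}{3N},
\qquad L_1=\log\frac2\delta,
\tag{2}
$$

$$
\Delta_2(N,\delta)=\frac{1+2\eta/\rho}{\eta N}+\sqrt{\frac{2rL_2}{N}}+\frac{2L_2}{3N},
\qquad L_2=\log\frac{N(N+1)}\delta.
\tag{3}
$$

**Proposition 1** (MQE guarantee). *Let $\delta\in(0,1)$, $\kappa=\max\{0,1-r\}$, and $L=\log((N+1)/\delta)$. For any state dynamics, belief functions and utilities, with probability at least $1-\delta$, either $N=0$ or*

$$
\mathrm{MQE}_T<\alpha+\frac{1+\eta/\rho}{\eta N}+(1-\alpha)\,\varepsilon,
\qquad
\varepsilon=\sqrt{\frac{2rL}{N}}+\frac{2\kappa L}{3N}.
\tag{4}
$$

*If $N$ is deterministic, the same holds with $L=\log(1/\delta)$.*

*Proof.* If $\rho=1$, no query is missed, so assume $r>0$.

*Step 1: Count the outages.* By (1), the threshold moves only at outages, and these are of three kinds:

- $F$ *flagged* outages, with $p_t=1$. Each raises the threshold by $\eta\alpha$.
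- $C$ *caught* outages, with $p_t=\rho$ and $P_t=1$. Each lowers it by $\eta d$, where $d=(1-\rho-\alpha)/\rho\in[0,1/\rho)$.
- $M$ *missed* outages, with $p_t=\rho$ and $P_t=0$. These leave it unchanged.

A decrease can only start from $\mu_t>\hat O_t\ge0$, so the threshold never falls below $-\eta d$. In particular, $\mu_1+\eta\alpha F-\eta dC\ge-\eta d$, which gives $dC-\alpha F<1/\eta+1/\rho$. Since $N=F+C+M$ and $d+\alpha=(1-\alpha)r$,

$$
M-\alpha N=(1-\alpha)(M-rC)+(dC-\alpha F).
\tag{5}
$$

As $\mathrm{MQE}_T=M/N$, it suffices to prove $\Pr[\mathcal E]\le\delta$ for the event

$$
\mathcal E=\{N\ge1,\ M-rC>N\varepsilon\}.
$$

*Step 2: Form the likelihood ratio.* For $-r<u<1$, let

$$
\Lambda(u)=(1-u)^C\,(1+u/r)^M .
$$

Build this product one time step at a time. The past determines whether step $t$ is an unflagged outage. If it is, the step contributes $1-u$ with probability $\rho$ and $1+u/r$ with probability $1-\rho$, a factor of mean one. Any other step contributes the factor $1$. Hence $\mathbb E[\Lambda(u)]=1$ for each fixed $u$, and the average $\bar\Lambda$ of $\Lambda(u)$ over $(-r,1)$ also has mean one.

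In the variable $q=\rho(1-u)\in(0,1)$, the function $\Lambda$ is proportional to $\binom{C+M}{C}q^C(1-q)^M$. This binomial probability is at most $1$, and its average over $q$ is $1/(C+M+1)$ by the beta integral. Therefore

$$
\Lambda(u)\le(N+1)\,\bar\Lambda\qquad\text{for all }u\in(-r,1).
\tag{6}
$$

*Step 3: Show that it is large on $\mathcal E$.* On $\mathcal E$ we have $0<\varepsilon<1$, because $M\le N$. For $0\le u\le\varepsilon$,

$$
(\log\Lambda)'(u)=\frac{M-rC-u(C+M)}{r+(1-r)u-u^2}\ \ge\ \frac{N(\varepsilon-u)}{r+\kappa u}.
$$

The weight $\varepsilon-u$ on $[0,\varepsilon]$ has total mass $\varepsilon^2/2$ and center of mass $\varepsilon/3$. Integrating from $\Lambda(0)=1$, and applying Jensen's inequality to the convex function $1/(r+\kappa u)$, gives

$$
\log\Lambda(\varepsilon)\ \ge\ \frac{N\varepsilon^2}{2(r+\kappa\varepsilon/3)}\ \ge\ L .
\tag{7}
$$

For the last inequality, multiply the definition of $\varepsilon$ by $\varepsilon$ and use $\varepsilon\ge\sqrt{2rL/N}$.

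By (6) and (7), on $\mathcal E$ we have $\bar\Lambda\ge e^L/(N+1)=1/\delta$. Markov's inequality gives $\Pr[\mathcal E]\le\delta$. If $N\ge1$ is deterministic and $L=\log(1/\delta)$, then $\varepsilon$ is a constant. In that case either $\mathcal E$ is empty, or $\varepsilon<1$ and we apply Markov's inequality to $\Lambda(\varepsilon)$ itself. ∎

**Consequences.** Comparing (4) term by term with (3) and (2) gives the following.

- The revised guarantee (3) holds in full, since $L\le L_2$ and $\kappa\le1$. For $\rho\le1/2$ we have $\kappa=0$, so its last term can be dropped.
- The original guarantee (2) holds when $N$ is deterministic and $\rho\le2/3$, since then $\kappa\le r$ and $\log(1/\delta)\le L_1$. This includes every case in which the original argument applies as written. That argument treats $N$ as a constant and takes $r$ as the bound on the martingale increments, which requires $\rho\le1/2$.

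With $L=\log((N+1)/\delta)$, the bound also holds simultaneously over all horizons. To see this, set $O_t=0$ after the first violation of (4). This preserves properties *(i)* and *(ii)* and freezes the counts, so a violation by time $T$ has probability at most $\delta$ for every $T$.

**Relation to earlier arguments.** Step 1 is the bounded-threshold argument of [2], whose details are omitted in [1], and (5) is the decomposition of [1] written in counts. The simplification is in Steps 2 and 3. They replace the conditional variance calculation, Freedman's inequality together with its proof, and the union bound. The partial products of $\Lambda(u)$ form a martingale, but we use only the mean of the last one.

The tools in these two steps are classical. The uniform average is the Bernoulli mixture of [6], and (7) is a form of Bernstein's estimate of the binomial exponent. For the use of Jensen's inequality to obtain the constant $1/3$, see, e.g., [7]. A related integral estimate appears in [8, Lemma 26].

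## 4. Examples

We now show that the original bound (2) can fail if either of the two restrictions above is removed. The revised bound (3) is not affected.

**Setting.** Let the states and actions be $\{0,1\}$, with $s_t=0$ for all $t$, $U_t(s,a)=\mathbb 1[a=s]$, and $R_{\max}=1/2$. Take $\eta=\mu_1=1$ and $\alpha=1-\rho$, so that $d=0$. Every belief will be a point mass, so $\hat O_t=0$, and an outage occurs exactly when the mass is on state $1$. No outage is flagged, the threshold stays at $1$, and the $P_t$ are independent $\mathrm{Bernoulli}(\rho)$ variables.

**Random number of outages.** Take $\rho=1/2$ and any $\delta\in(0,1)$. Let $S_t=\sum_{t'\le t}(1-P_{t'})$, and let $\tau$ be the first time at which

$$
S_t-\frac t2>t\,\Delta_1(t,\delta)=5+\sqrt{2tL_1}+\frac{2L_1}{3}.
$$

The law of the iterated logarithm for fair coin tosses [9] states that, almost surely,

$$
\limsup_{t\to\infty}\frac{S_t-t/2}{\sqrt{(t/2)\log\log t}}=1 .
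$$

Hence $\tau$ is finite almost surely. Put the belief on state $1$ for $t\le\tau$, and on state $0$ afterwards. This is an admissible belief function, since the probing times before $t$ determine whether $t\le\tau$. Whenever $\tau\le T$, we have $N=\tau$ and

$$
\mathrm{MQE}_T=S_\tau/\tau>\alpha+\Delta_1(N,\delta).
$$

The probability that the original bound fails therefore tends to one as $T\to\infty$.

**Large exploration probability.** Take $\rho=0.999$, $T=4$, and $\delta=5\cdot10^{-13}$, and put every belief on state $1$. Then $N=4$ is deterministic and $L_1<30$, so

$$
\alpha+\Delta_1(4,\delta)<0.001+0.751+0.123+0.006<1 .
$$

However, $\mathrm{MQE}_T=1$ with probability $(1-\rho)^4=2\delta$.

Neither example depends on the boundary choice $\alpha=1-\rho$. For a given $T$, lower $\alpha$ slightly, keeping $dT<1$. The threshold then remains positive, the law of the probing decisions is unchanged, and the claimed bound only decreases.

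## 5. Conclusions

The MQE guarantee of OCSP follows from a count of outages and Markov's inequality for an averaged coin-tossing likelihood ratio. This argument proves the revised statement of [1] in full, with smaller error terms. The original statement is false in general, but holds for a deterministic number of outages when $\rho\le2/3$. We have not determined the largest value of $\rho$ for which it remains valid in that case.
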